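\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\T}{\mathsf{T}}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}

\title{\LARGE\bf A Short Stability Proof for Line-of-Sight Spacecraft\\
Formation Control under a Damping Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper revisits the position and attitude formation controller of Wu and Lee, which is driven by line-of-sight observations along a serial chain of spacecraft. Their theorem asserts exponential stability for all positive gains. A counterexample shows that this is false when the lines of sight move. We give a short proof of the corrected theorem for any number of spacecraft. If the desired angular velocities and the line-of-sight rates are bounded, and the two directions seen by the leader are uniformly non-collinear, then the formation is locally exponentially stable whenever each attitude damping gain exceeds an explicit threshold. The threshold is zero for fixed lines of sight, it admits every choice of gains for which the original Lyapunov matrices are positive definite, and it cannot be lowered by a constant factor. The proof uses Rodrigues' formula and one $2\times2$ matrix, and it never differentiates the line-of-sight error vector.
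\end{abstract}

\section{Introduction}

Spacecraft that observe one another with optical sensors can control their relative attitudes without first estimating their absolute attitudes. Controllers of this kind were analyzed for fixed relative positions in~\cite{WL12}, and attitude formations subject to constant disturbances were treated in~\cite{WFLL17}. In~\cite{WL14}, Wu and Lee let the spacecraft translate while they rotate, so that the lines of sight (LOS) move in the inertial frame. Their main theorem states that the tracking errors are exponentially stable for positive gains. It appears as Proposition~3 for two spacecraft, and without proof as Proposition~4 for $n$ spacecraft.

Their Lyapunov function couples the angular velocity error to the LOS error vector. That vector must then be differentiated along moving lines of sight, and the other attitude errors must be bounded in terms of it. This takes two lemmas on weighted traces, which rest on symbolic computation, followed by separate estimates for the leader and for the follower.

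The last step of that proof also has a gap. A constant $c_r$ is taken sufficiently small, although it has to exceed a constant $\Gamma$ generated by the motion of the lines of sight. The argument therefore relies on an unstated restriction on the gains. Section~\ref{sec:ex} shows that some restriction is unavoidable: a follower that circles its leader can be unstable while every hypothesis of~\cite{WL14} holds. Thus the theorem cannot be proved as printed.

The aim of this paper is a short proof of the theorem with the missing condition supplied. We keep the controller and the boundedness assumptions of~\cite{WL14}, take its non-collinearity assumption for the leader to be uniform in time, and prove local exponential stability for every $n$ under the damping condition~\eqref{eq:gain}. This condition is weaker than the restriction that the original argument needs. Two observations shorten the proof. First, each follower obeys the error equations of a leader, with its desired attitude supplied by its predecessor. Second, we couple the \emph{unweighted} attitude error, which does not involve the lines of sight, to the angular momentum error in the \emph{inertial} frame. The quadratic gyroscopic terms then cancel, and the LOS error vector enters through one exact identity. No counterpart of the two lemmas, or of the estimates for the derivative of that vector, is needed.

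The ingredients have precedents. Attitude observers with moving reference directions are analyzed in~\cite{TMHL12,GFJS12,GLC19}. The closest in method is the work of Gamagedara, Lee and Chang~\cite{GLC19}. It contains the identity~\eqref{eq:Psi} below, bounds like those in Proposition~\ref{prop:err}(i),(v), an unweighted cross term, and a gain condition that depends on the rate of the directions. Canceling a damping term by adding a multiple of the attitude error function is a classical device; see Wen and Kreutz-Delgado~\cite{WK91}. The counterexample adapts the known instability of a rotating shaft with unequal stiffnesses~\cite{Smith33}. The stability proof below does not invoke any result from these papers.

\section{Problem Formulation}

\subsection{Dynamic Model}

We use the model of~\cite{WL14}. Spacecraft $i\in\{1,\dots,n\}$ has mass $m_i>0$, position $x_i\in\mathbb{R}^3$, attitude $R_i\in\SO$ and body angular velocity $\Omega_i\in\mathbb{R}^3$. Its inertia matrix $J_i$ is symmetric and positive definite, with largest eigenvalue $\lambda_i$. Under a force $f_i$ and a moment $u_i$,
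\begin{gather}
m_i\ddot x_i=f_i,\label{eq:trans}\\
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=u_i,\qquad
\dot R_i=R_i\hat\Omega_i.\label{eq:rot}
\end{gather}
Here $\hat xy=x\times y$, and $\vee$ inverts the hat map. Recall that $R\hat xR^\T=(Rx)^\wedge$ for $R\in\SO$, and that $\tr[\hat x\hat y]=-2x\cdot y$. Vectors carry the Euclidean norm and matrices the Frobenius norm.

\subsection{Line-of-Sight Measurements}

The leader, Spacecraft 1, observes two objects $A,B$ in the inertial unit directions $s_A,s_B$. It measures $b_A=R_1^\T s_A$ and $b_B=R_1^\T s_B$.

A follower $i\geq2$ and its predecessor $j=i-1$ observe each other and a common object $l$, which may be another spacecraft and is not collinear with them. Set
\[
s_{ij}=\frac{x_j-x_i}{\|x_j-x_i\|},\qquad
s_{ijl}=\frac{s_{ij}\times s_{il}}{\|s_{ij}\times s_{il}\|}.
\]
The measurements provide $b_{ij}=R_i^\T s_{ij}$ and $b_{ijl}=R_i^\T s_{ijl}$, and likewise with $i,j$ exchanged. The exchange reverses both the side and the normal of the triangle:
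\begin{equation}
s_{ji}=-s_{ij},\qquad s_{jil}=-s_{ijl}.\label{eq:flip}
\end{equation}
To treat all spacecraft together, write
\[
(s_1^\alpha,s_1^\beta)=(s_A,s_B),\qquad
(s_i^\alpha,s_i^\beta)=(s_{ij},s_{ijl})\quad(i\geq2).
\]

\subsection{Formation Control Problem}\label{sec:problem}

The leader is to track $x_1^d(t)$ and $R_1^d(t)$, where $\dot R_1^d=R_1^d\hat\Omega_1^d$. For a follower, $x_i-x_j$ is to track $x_{ij}^d(t)$, and $Q_{ij}=R_j^\T R_i$ is to track $Q_{ij}^d(t)$, where $\dot Q_{ij}^d=Q_{ij}^d\hat\Omega_{ij}^d$. The commands and the motions of the objects are smooth. For each follower, define
\begin{equation}
R_i^d=R_jQ_{ij}^d,\qquad
\Omega_i^d=\Omega_{ij}^d+(Q_{ij}^d)^\T\Omega_j.\label{eq:Rd}
\end{equation}
This $\Omega_i^d$ is the desired angular velocity used in~\cite{WL14}. The product rule gives $\dot R_i^d=R_i^d\hat\Omega_i^d$, exactly as for the leader, and we have $\|R_i-R_i^d\|=\|Q_{ij}-Q_{ij}^d\|$.

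\begin{assump}\label{as:1}
$\|\Omega_i^d\|\leq B_d$ for all $i$.
\end{assump}
\begin{assump}\label{as:2}
$\|\dot s_i^\alpha\|,\|\dot s_i^\beta\|\leq B_\mu$ for all $i$.
\end{assump}
\begin{assump}\label{as:3}
$\|s_A\times s_B\|\geq\delta$ for a constant $\delta>0$.
\end{assump}

The first two follow from Assumptions 1 and 2 of~\cite{WL14}. The third is the uniform version of the hypothesis $s_A\times s_B\neq0$ made there. (The proof in~\cite{WL14} uses more: the eigenvalues it assigns to its matrix $K_1$ are those of the case $s_A\perp s_B$.)

As in~\cite{WL14}, these bounds are imposed along the motion, and stability is local. We call a collection of errors $z$ \emph{exponentially stable} if there are $r,C,\kappa>0$ such that
\[
\|z(t)\|\leq Ce^{-\kappa(t-t_0)}\|z(t_0)\|,\qquad t\geq t_0,
\]
for every $t_0$ and every solution with $\|z(t_0)\|<r$ along which the assumed bounds hold. Section~\ref{sec:multi} explains when it suffices to check the bounds along the desired motion.

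\section{Tracking Error Variables}

\subsection{Attitude Error Variables}

Fix gains $k_i^\alpha,k_i^\beta>0$, which need not be distinct. Let $e_{\Omega_i}=\Omega_i-\Omega_i^d$. The LOS error vectors of~\cite{WL14} are
\begin{align*}
e_{b_1}&=k_1^\alpha\,b_A\times(R_1^d)^\T s_A+k_1^\beta\,b_B\times(R_1^d)^\T s_B,\\
e_{b_i}&=k_i^\alpha\,(Q_{ij}^d)^\T b_{ji}\times b_{ij}
+k_i^\beta\,(Q_{ij}^d)^\T b_{jil}\times b_{ijl},
\end{align*}
where matrices act before cross products are taken. By \eqref{eq:flip} and \eqref{eq:Rd}, we have $(Q_{ij}^d)^\T b_{ji}=-(R_i^d)^\T s_i^\alpha$ and $(Q_{ij}^d)^\T b_{jil}=-(R_i^d)^\T s_i^\beta$. Hence one formula covers the leader and the followers. With the index $i$ dropped, and sums taken over $q\in\{\alpha,\beta\}$, it reads
\begin{equation}
Re_b=\sum_q k^q\,s^q\times Es^q,\qquad E=R(R^d)^\T.\label{eq:eb}
\end{equation}

The geometry of the lines of sight is described by
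\[
H=\sum_q k^q\big(I-s^q(s^q)^\T\big),\qquad \bar k=k^\alpha+k^\beta.
\]
Note that $y\cdot Hy=\sum_q k^q\|y\times s^q\|^2\leq\bar k\|y\|^2$. Let $h>0$ and $\nu\geq0$ be any constants such that, at all times,
\begin{equation}
H\succeq hI,\qquad \dot H\preceq\nu I.\label{eq:hnu}
\end{equation}
The assumptions provide such constants. The derivative of $ss^\T$ for a unit vector $s$ has eigenvalues $0,\pm\|\dot s\|$, so $\nu=\bar kB_\mu$ is admissible. The vector $s^\alpha\times s^\beta$ is an eigenvector of $H$ with eigenvalue $\bar k$, and on the orthogonal plane $H$ has trace $\bar k$ and determinant $k^\alpha k^\beta\|s^\alpha\times s^\beta\|^2$. So $h=k^\alpha k^\beta\delta^2/\bar k$ is admissible for the leader. When $s^\alpha\perp s^\beta$, as for every follower, we may take $h=\min\{k^\alpha,k^\beta\}$.

We use the LOS error function $\Psi$ of~\cite{WL14}, together with two unweighted errors:
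\begin{gather*}
\Psi=\sum_q k^q(1-s^q\cdot Es^q),\\
\Phi=\tfrac12\tr[I-E]=\tfrac14\|R-R^d\|^2,\qquad
\epsilon=\tfrac12(E-E^\T)^\vee.
\end{gather*}

\begin{prop}\label{prop:err}
Under \eqref{eq:hnu}, the following hold.
\renewcommand{\labelenumi}{(\roman{enumi})}
\begin{enumerate}
\item $\|\epsilon\|^2=2\Phi-\Phi^2$ and $h\Phi\leq\Psi\leq\bar k\Phi$.
\item $\epsilon\cdot Re_b=\epsilon\cdot H\epsilon\geq h\|\epsilon\|^2$.
\item $\dot\Psi\leq e_b\cdot e_\Omega+\nu\Phi$.
\item $\dot\Phi=\epsilon\cdot Re_\Omega$ and $\|\dot\epsilon\|\leq\|e_\Omega\|$.
\item $h\|\epsilon\|\leq\|e_b\|\leq\bar k\sqrt{2\Phi}$.
\end{enumerate}
\end{prop}
\begin{proof}
See the Appendix.
\end{proof}

By (i) and (v), $\|e_b\|$ and $\|R-R^d\|$ bound each other up to constants near $R=R^d$. Either may therefore serve as the attitude error in the definition of stability.

\subsection{Position Error Variables}

Let $e_{x_1}=x_1-x_1^d$, and let $e_{x_i}=x_i-x_j-x_{ij}^d$ for a follower. The velocity errors are $e_{v_i}=\dot e_{x_i}$.

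\section{Formation Control System}

For positive gains $k_{\Omega_i},k_{x_i},k_{v_i}$, the inputs of~\cite{WL14} are
\begin{align}
u_i&=-e_{b_i}-k_{\Omega_i}e_{\Omega_i}+\Omega_i^d\times J_i\Omega_i+J_i\dot\Omega_i^d,\label{eq:u}\\
f_1&=-k_{x_1}e_{x_1}-k_{v_1}e_{v_1}+m_1\ddot x_1^d,\label{eq:f1}\\
f_i&=-k_{x_i}e_{x_i}-k_{v_i}e_{v_i}+m_i(\ddot x_j+\ddot x_{ij}^d),\quad i\geq2.\label{eq:fi}
\end{align}

\subsection{Attitude Control for One Spacecraft}

\begin{prop}\label{prop:one}
Consider any one spacecraft, leader or follower, with the moment \eqref{eq:u}. Suppose that $\|\Omega^d\|\leq B_d$, that \eqref{eq:hnu} holds, and that
\begin{equation}
k_\Omega>\frac{\lambda\nu}{2h}\Big(\gamma+\sqrt{1+\gamma^2}\Big)^2,\qquad
\gamma=B_d\sqrt{\lambda/h}.\label{eq:gain}
\end{equation}
Then $(R-R^d,e_\Omega)$ is exponentially stable, with constants that depend only on $J$, the gains, $B_d$, $h$ and $\nu$.
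\end{prop}

\begin{proof}
Write $k=k_\Omega$. Substituting \eqref{eq:u} into \eqref{eq:rot} gives
\[
J\dot e_\Omega=J\Omega\times e_\Omega-ke_\Omega-e_b.
\]
In the derivative of $RJe_\Omega$, the rotation of the frame adds $\Omega\times Je_\Omega$ to the right side. Since $\Omega=\Omega^d+e_\Omega$, the two terms that are quadratic in $e_\Omega$ cancel, leaving
\[
\tfrac{d}{dt}(RJe_\Omega)=R\big(\Omega^d\times Je_\Omega+J\Omega^d\times e_\Omega-ke_\Omega-e_b\big).
\]
Define
\[
\mathcal U=\tfrac12e_\Omega\cdot Je_\Omega+\Psi,\qquad
\mathcal W=\epsilon\cdot RJe_\Omega+k\Phi.
\]
We combine the first equation with property (iii), and the second with properties (ii) and (iv). As $k\dot\Phi$ cancels $-k\epsilon\cdot Re_\Omega$, the result is
\begin{align*}
\dot{\mathcal U}&\leq-k\|e_\Omega\|^2+\nu\Phi,\\
\dot{\mathcal W}&\leq\lambda\|e_\Omega\|^2+2\lambda B_d\|\epsilon\|\|e_\Omega\|-h\|\epsilon\|^2.
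\end{align*}
Let $\mathcal V=\mathcal U+c\mathcal W$ with $c>0$, and let $\zeta=[\|\epsilon\|,\|e_\Omega\|]^\T$. Since $2\Phi=\|\epsilon\|^2+\Phi^2$,
\begin{gather}
\dot{\mathcal V}\leq-\zeta^\T M\zeta+\tfrac\nu2\Phi^2,\label{eq:dV}\\
M=\begin{bmatrix}ch-\nu/2&-c\lambda B_d\\-c\lambda B_d&k-c\lambda\end{bmatrix}.\nonumber
\end{gather}

Condition \eqref{eq:gain} says exactly that $M\succ0$ for some $c>0$. Indeed, put $g=\nu/(2h)$ and $c=g+d$. Then $M\succ0$ if and only if $d>0$ and
\[
k/\lambda>(1+2\gamma^2)g+(1+\gamma^2)d+\gamma^2g^2/d,
\]
and the infimum of the right side over $d>0$ is $g(\gamma+\sqrt{1+\gamma^2})^2$. Fix such a $c$, and let $\sigma>0$ be the smallest eigenvalue of $M$.

The same $c$ makes $\mathcal V$ positive definite. We have $\rho=\sqrt{c\lambda/k}<1$. From $\|\epsilon\|^2\leq2\Phi$ and $\|Je_\Omega\|^2\leq\lambda e_\Omega\cdot Je_\Omega$, we get $c|\epsilon\cdot RJe_\Omega|\leq\rho(\tfrac12e_\Omega\cdot Je_\Omega+ck\Phi)$. Therefore
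\begin{equation}
(1-\rho)(\mathcal U+ck\Phi)\leq\mathcal V\leq(1+\rho)(\mathcal U+ck\Phi).\label{eq:V}
\end{equation}
By (i), $\mathcal V$ lies between two positive constant multiples of $\Phi+\|e_\Omega\|^2$.

Finally, fix $0<\phi<4\sigma/(2\sigma+\nu)$. While $\Phi\leq\phi$, \eqref{eq:dV} and (i) give
\[
\dot{\mathcal V}\leq-\sigma\|e_\Omega\|^2-\big(2\sigma-(\sigma+\tfrac\nu2)\phi\big)\Phi
\leq-2\kappa\mathcal V
\]
for a constant $\kappa>0$. Suppose that $\mathcal V(t_0)<(1-\rho)(h+ck)\phi$. By \eqref{eq:V} and (i), $\Phi$ starts below $\phi$, and it cannot reach $\phi$ because $\mathcal V$ does not increase before that time. Hence $\mathcal V(t)\leq e^{-2\kappa(t-t_0)}\mathcal V(t_0)$ for all $t\geq t_0$, which proves the claim.
\end{proof}

\subsection{Formation Control for Multiple Spacecraft}\label{sec:multi}

The following is the corrected form of Propositions 3 and 4 of~\cite{WL14}.

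\begin{prop}\label{prop:main}
Consider $n$ spacecraft with the inputs \eqref{eq:u}--\eqref{eq:fi} and positive gains, under Assumptions \ref{as:1}--\ref{as:3}. For each $i$, let $h_i,\nu_i$ be as in \eqref{eq:hnu}, and suppose that $k_{\Omega_i}$ satisfies \eqref{eq:gain} with $\lambda_i,h_i,\nu_i$. Then the tracking errors $(R_i-R_i^d,e_{\Omega_i},e_{x_i},e_{v_i})_{i=1}^n$ are exponentially stable.
\end{prop}

\begin{proof}
By \eqref{eq:trans}, \eqref{eq:f1} and \eqref{eq:fi},
\[
m_i\ddot e_{x_i}+k_{v_i}\dot e_{x_i}+k_{x_i}e_{x_i}=0.
\]
This equation has constant positive coefficients, so it is exponentially stable. Proposition~\ref{prop:one} applies to each attitude, and its constants do not otherwise depend on how the remaining spacecraft move. Combining these $2n$ estimates completes the proof.
\end{proof}

The bounds need only be checked along the desired motion if, along that motion, the relative velocities of observers and observed objects are bounded, and their distances and the quantities $\|s_{ij}\times s_{il}\|$ are bounded away from zero. In that case $s_i^q$ and $\dot s_i^q$ are uniformly continuous functions of small translational errors, and these errors decay regardless of the attitudes. By \eqref{eq:Rd}, $\Omega_i^d$ differs from its value on the desired motion by at most $\sum_{p<i}\|e_{\Omega_p}\|$. Since \eqref{eq:gain} is strict, we may relax $B_d,h_i,\nu_i$ slightly and apply Proposition~\ref{prop:one} for $i=1,\dots,n$ in turn, to every solution with small initial errors. In particular, if the lines of sight are constant along such a desired motion, then all positive gains are admissible.

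\subsection{Comparison with the Original Argument}

Condition \eqref{eq:gain} gives up nothing that the original argument covers. For each spacecraft, the proof in~\cite{WL14} needs a constant $c_r>0$ for which
\begin{equation}
\begin{bmatrix}
c_r-\Gamma&-c_r\Lambda/2\\
-c_r\Lambda/2&k_\Omega-c_r\lambda\bar k(1+1/\sqrt2)
\end{bmatrix}\succ0,\label{eq:old}
\end{equation}
where $\Lambda\geq2\lambda B_d+k_\Omega$. These are its matrices $M_1$ and $M_{21}$. In the notation of its appendix, $\Gamma\geq\tilde h_4/h_5$.\footnote{We take $h_5$ from Lemma~1 of~\cite{WL14}, and $\Gamma$ from the upper bounds displayed there for $\tilde\Phi_1$ and $\tilde\Phi_{21}$. The subsequent definition of $\Gamma_{21}$ has a square root that is absent from the bound it abbreviates.} Here $h_5=4h^2$ with $h=\min\{k^\alpha,k^\beta\}$, the two directions being orthogonal, and $\tilde h_4$ is twice the largest sum of two eigenvalues of $-\dot H$. Because $\tr[\dot H]=0$, this means $\tilde h_4=2\lambda_{\max}(\dot H)$. A constant $\Gamma$ valid at all times thus satisfies $\Gamma\geq\nu/(2h^2)$, with $\nu=\sup_t\lambda_{\max}(\dot H)$.

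Now take $c=hc_r$ and $D=\diag[1/h,1]$. Then
\[
DMD=\begin{bmatrix}
c_r-\nu/(2h^2)&-c_r\lambda B_d\\
-c_r\lambda B_d&k_\Omega-c_r\lambda h
\end{bmatrix}.
\]
Its diagonal entries are at least those of \eqref{eq:old}, and its off-diagonal entries are smaller in magnitude. Hence \eqref{eq:old} implies $M\succ0$, and so implies \eqref{eq:gain}.

The converse fails. Since $c_r^2\geq4\Gamma(c_r-\Gamma)$ and $\Lambda\geq k_\Omega$, the determinant in \eqref{eq:old} forces $k_\Omega\Gamma<1$. For $\Gamma>0$ this excludes large damping gains, all of which satisfy \eqref{eq:gain}.

\section{Counterexample for Small Damping}\label{sec:ex}

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis, and let $n=2$. Take any distinct positive follower gains $k^\alpha,k^\beta$, and set
\begin{gather*}
\mu=\sqrt{(k^\alpha+k^\beta)/2},\qquad \Delta=|k^\alpha-k^\beta|/2,\\
Z=\mu\hat{\mathbf e}_3,\qquad S(t)=\exp(tZ).
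\end{gather*}
Fix the object $A$ at $\mathbf e_3$ and the object $B$ at $2\mathbf e_1$, with $A$ also serving as the common object. Let $J_2=I$, and command the follower to circle the leader:
\[
x_1^d=0,\qquad x_{21}^d=S\mathbf e_1,\qquad R_1^d=Q_{21}^d=I.
\]

\begin{prop}\label{prop:ex}
If $0<k_{\Omega_2}<\Delta/\mu$, then the zero equilibrium of the tracking errors of this formation is unstable. The instability occurs among solutions that satisfy Assumptions \ref{as:1}--\ref{as:3} and all hypotheses of~\cite{WL14}.
\end{prop}

\begin{proof}
Let the leader's errors and all translational errors start at zero, so that they remain zero. Then $s_A=\mathbf e_3$, $s_B=\mathbf e_1$, $s_2^\alpha=-S\mathbf e_1$ and $s_2^\beta=S\mathbf e_2$. All desired angular velocities vanish, and the observation triangle is non-degenerate and rotates rigidly at the rate $\mu$. So the hypotheses hold for every attitude motion of the follower.

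Put $k=k_{\Omega_2}$, $P=S^\T R_2S$ and $y=S^\T\Omega_2$. In these variables the follower's attitude equations are autonomous:
\begin{align*}
\dot P&=P\hat y+PZ-ZP,\\
\dot y&=-Zy-ky-k^\alpha P^\T\mathbf e_1\times\mathbf e_1-k^\beta P^\T\mathbf e_2\times\mathbf e_2.
\end{align*}
With $P=\exp\hat\eta$, their linearization at $(I,0)$ is
\[
\dot\eta=y-Z\eta,\qquad \dot y=-Zy-ky-H_0\eta,
\]
where $H_0=\diag[k^\beta,k^\alpha,k^\alpha+k^\beta]$. A number $p$ is an eigenvalue exactly when $(pI+Z)^2+k(pI+Z)+H_0$ is singular. This matrix is block diagonal, and its upper $2\times2$ block has determinant
\[
\chi(p)=(p^2+kp)^2+\mu^2(2p+k)^2-\Delta^2.
\]
Since $\chi(0)=\mu^2k^2-\Delta^2<0$, there is a positive root. By Lyapunov's indirect method~\cite[Theorem 4.7]{Khalil}, an equilibrium of a continuously differentiable autonomous system is unstable if its linearization has an eigenvalue with positive real part. As $\|P-I\|=\|R_2-R_2^d\|$ and $\|y\|=\|e_{\Omega_2}\|$, the claim follows.
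\end{proof}

For instance, the gains $k^\alpha=1$, $k^\beta=7$, $k_{\Omega_2}=1$ are unstable at the orbital rate $\mu=2$.

The example also shows that the threshold is tight in the following sense. Along these solutions the follower has $H=SH_0S^\T$, so we may take $B_d=0$, $h=\mu^2-\Delta$ and $\nu=2\mu\Delta$. Condition \eqref{eq:gain} becomes
\[
k_{\Omega_2}>\frac{\Delta}{\mu}\cdot\frac{\mu^2}{\mu^2-\Delta}.
\]
The second factor tends to one as $k^\beta/k^\alpha\to1$. Hence Propositions \ref{prop:one} and \ref{prop:main} become false if the right side of \eqref{eq:gain} is multiplied by any constant less than one. We do not claim that \eqref{eq:gain} is necessary for each individual motion.

\appendix
\subsection{Proof of Proposition \ref{prop:err}}

Fix a time, and let $E$ be the rotation by an angle $\theta$ about a unit axis $a$. Neither $\theta$ nor $a$ will be differentiated. Rodrigues' formula gives $\Phi=1-\cos\theta$, $\epsilon=a\sin\theta$, and
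\begin{equation}
Es=s+\epsilon\times s+\Phi\,a\times(a\times s).\label{eq:rod}
\end{equation}
For a unit vector $s$, it follows that $1-s\cdot Es=\Phi\|a\times s\|^2$. Therefore
\begin{equation}
\Psi=\Phi\;a\cdot Ha.\label{eq:Psi}
\end{equation}
Together with $\sin^2\theta=2\Phi-\Phi^2$, this shows (i).

The vector $\epsilon\times s$ is orthogonal to the first and last terms on the right of \eqref{eq:rod}. Thus
\[
\epsilon\cdot(s\times Es)=(\epsilon\times s)\cdot Es=\|\epsilon\times s\|^2,
\]
and the weighted sum \eqref{eq:eb} gives (ii).

Put $\omega=Re_\Omega$, so that $\dot E=R\hat e_\Omega(R^d)^\T=\hat\omega E$. With the directions $s^q$ held fixed, $\Psi$ changes at the rate
\[
-\sum_qk^q\,s^q\cdot(\omega\times Es^q)=\omega\cdot Re_b=e_\Omega\cdot e_b.
\]
With $E$ held fixed, it changes by \eqref{eq:Psi} at the rate $\Phi\,a\cdot\dot Ha\leq\nu\Phi$. Adding the two rates gives (iii).

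The skew-symmetric part of $E$ is $\hat\epsilon$, so $\dot\Phi=-\frac12\tr[\hat\omega\hat\epsilon]=\omega\cdot\epsilon$. Taking the skew-symmetric part does not increase the Frobenius norm, so $\sqrt2\|\dot\epsilon\|\leq\|\hat\omega E\|=\sqrt2\|\omega\|$. This shows (iv).

The first inequality of (v) follows from (ii) and the Cauchy--Schwarz inequality. The second follows from \eqref{eq:eb} and $\|s\times Es\|^2\leq\|Es-s\|^2=2(1-s\cdot Es)\leq2\Phi$.

\end{document}
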